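# On the Peak Power Needed to Reach the Secrecy Capacity of MIMO Wiretap Channels: A Sharp Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—The secrecy capacity of the multiple-input multiple-output (MIMO) wiretap channel under sum, per-antenna and interference power constraints is attained by Gaussian signals, whose amplitude is unbounded. This paper determines how far the peak power of each amplifier must exceed its average budget if that capacity is to be approached. The worst-case ratio is $(1+o(1))\ln N$, where $N$ is the total number of antennas at the eavesdropper and the primary receivers. More precisely, if peaks are limited to $\rho\ge1$ times the per-antenna budgets, the smallest fraction of the secrecy capacity that survives is $(1+o(1))\min\{1,\rho/\ln N\}$. The largest loss per stream is $[\ln(\ln N/\rho)]_++o(1)$ nats. The achievability bounds hold for every channel and signal-to-noise ratio, with any number of antennas at the transmitter and the legitimate receiver. The converse covers all coding schemes, including artificial noise and time sharing. For a Rayleigh eavesdropper with $N_e$ antennas facing $N_t$ transmit antennas, we show over a wide range of dimensions that $\ln N$ is replaced by $\ln(N_t/(N_t-N_e))$.

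*Index Terms*—MIMO, wiretap channel, secrecy capacity, per-antenna power constraint, peak power, zero-forcing.

## I. Introduction

Physical layer security protects a message by exploiting the difference between the channels of its intended and unintended receivers [2]. A multi-antenna transmitter can create this difference by cancelling its signal at the eavesdropper. Such cancellation is delicate, because clipping at one amplifier can undo it.

The secrecy capacity of the Gaussian MIMO wiretap channel (WTC) was established in [3]–[5]. Later work added the per-antenna power constraint (PAPC) and the interference power constraint (IPC) to the sum power constraint (SPC) [6], [7]. Mukherjee, Ottersten and Tran [1] gave efficient methods for computing the capacity under all three. They motivate the PAPC by the separate RF chain of each antenna. However, an RF chain also limits the instantaneous power, which a covariance constraint does not control. This raises the question studied here: *how much amplifier headroom is needed to realize the capacity computed in [1]?*

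Amplitude constraints have their own literature. Optimal inputs were studied for the scalar WTC in [8], and for the isotropic vector WTC in [9]. Achievable secrecy rates under per-antenna amplitude limits were derived for optical links in [10] and recently in [11]. Without an eavesdropper, capacity bounds with a gap depending on the channel matrix appear in [12]. Peak reduction within a null space was developed in [13], [14], without a secrecy requirement. In optimization, rounding a covariance matrix to a bounded vector is known to cost a factor logarithmic in the dimension for indefinite quadratic objectives [15], [16]. In our setting that dimension is $N_t$. To our knowledge, no comparison of the peak-limited and average-power secrecy capacities is available that is both sharp and uniform over channels and signal-to-noise ratios (SNRs). Our contributions are as follows.

- For every MIMO WTC with joint SPC, PAPC and IPC, we show that headroom $(\sqrt{\ln(8N/\varepsilon^6)}+\varepsilon)^2$ preserves a fraction $1-5\varepsilon$ of the secrecy capacity. The numbers of antennas at the transmitter and the legitimate receiver play no role.
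- We prove a converse with the same leading constant, which also applies at high SNR. In particular, no fixed headroom suffices for all wiretap channels.
- For Rayleigh eavesdroppers, we obtain matching bounds that quantify how spare transmit antennas reduce the headroom.

*Notation:* Bold letters denote vectors and matrices. $\mathbf H^\dagger$, $\mathbf H^+$ and $|\mathbf H|$ are the Hermitian transpose, pseudoinverse and determinant. $\|\cdot\|$ is the Euclidean norm, $[x]_+=\max(x,0)$, and $\mathrm{KL}$ is relative entropy. Time integrals are over $[0,1]$. Rates are in nats, and $c,c_1,c_2,\dots$ are positive absolute constants.

## II. System Model

Alice, Bob and Eve have $n=N_t$, $N_r$ and $N_e\ge1$ antennas, respectively. The received signals are
$$\mathbf y_b=\mathbf H_b\mathbf x+\mathbf z_b,\qquad \mathbf y_e=\mathbf H_e\mathbf x+\mathbf z_e,\tag{1}$$
with known channel matrices and independent $\mathcal{CN}(\mathbf 0,\mathbf I)$ noises. As in [1], the admissible second-moment matrices form the set
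$$\mathcal X=\{\mathbf X\succeq\mathbf 0:\ \operatorname{tr}\mathbf X\le P_0,\ \ X_{ii}\le P_i\ \forall i,\ \ \operatorname{tr}(\mathbf H_l\mathbf X\mathbf H_l^\dagger)\le Q_l\ \forall l\}.\tag{2}$$
Here $0<P_i<\infty$, $Q_l\ge0$, and $\mathbf H_l$ is the channel to the $l$th primary receiver. The SPC and IPC may be absent. The secrecy capacity is
$$C_s=\max_{\mathbf X\in\mathcal X}C_s(\mathbf X),\qquad C_s(\mathbf X)=\ln|\mathbf I+\mathbf H_b\mathbf X\mathbf H_b^\dagger|-\ln|\mathbf I+\mathbf H_e\mathbf X\mathbf H_e^\dagger|.\tag{3}$$
We assume $C_s>0$. Two integers will be important.

- $N$ is the number of *unintended antennas*, namely $N_e$ plus the antennas of all primary receivers.
- $r\le\min(N_t,N_r)$ is the number of positive eigenvalues of $\boldsymbol\Delta=\mathbf H_b^\dagger\mathbf H_b-\mathbf H_e^\dagger\mathbf H_e$. We call it the number of streams.

The secrecy capacity with *headroom* $\rho>0$ is
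$$C_\rho=\sup\ \{I(U;\mathbf y_b|J)-I(U;\mathbf y_e|J)\},\tag{4}$$
where the supremum is over Markov chains $(J,U)\to\mathbf x\to(\mathbf y_b,\mathbf y_e)$ satisfying
$$E\{\mathbf x\mathbf x^\dagger\}\in\mathcal X,\qquad |x_i|^2\le\rho P_i\ \text{ almost surely for all } i.$$
This is the cost-constrained formula of [17], whose converse does not depend on the alphabets being finite. We have $C_\rho\le C_s$ by the converse for (3) [3]–[7].

Write $R(\mathbf x)=I(\mathbf x;\mathbf y_b)-I(\mathbf x;\mathbf y_e)$. Our lower bounds use only ordinary wiretap coding with $U=\mathbf x$, possibly time-shared with silence. In particular, if $\mathbf x$ meets the peak constraints and $E\{\mathbf x\mathbf x^\dagger\}\in(1+\varepsilon^2)\mathcal X$, then
$$C_\rho\ge R(\mathbf x)/(1+\varepsilon^2).\tag{5}$$

## III. Peak-Limited Signaling for MIMO Wiretap Channels

For $K\ge1$ and $0<\varepsilon\le1/4$, define
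$$\rho(K,\varepsilon)=\Big(\sqrt{\ln(4K/\varepsilon^6)}+\varepsilon\Big)^2.\tag{6}$$

### A. Steering the Gaussian Input

We generate the optimal Gaussian input as the endpoint of a Brownian motion. Each antenna adds a small drift that steers its own signal into a disc. The drift is then corrected so that no unintended antenna can see it. The use of one drift per coordinate is taken from Lehec's proof of the reverse Brascamp–Lieb inequality [19]. Correcting a peak reduction within a null space is the idea of [13], [14].

Two known tools are needed. Let $\mathbf B_t$ be a complex Brownian motion with $\mathbf B_1\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. A *drift* is a process $\mathbf u$, progressively measurable for its filtration, with $E\int\|\mathbf u\|^2<\infty$.

**Lemma 1** (Boué and Dupuis [18]). *For every bounded Borel function $\varphi$,*
$$-\ln E\{e^{-\varphi(\mathbf B_1)}\}=\inf_{\mathbf u}E\Big\{\varphi\Big(\mathbf B_1+\int\mathbf u\Big)+\int\|\mathbf u\|^2\Big\}.\tag{7}$$

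By the Donsker–Varadhan formula, (7) implies that every drift satisfies
$$\mathrm{KL}\Big(\mathbf B_1+\int\mathbf u\ \Big\|\ \mathcal{CN}(\mathbf 0,\mathbf I)\Big)\le E\int\|\mathbf u\|^2.\tag{8}$$

**Lemma 2** (after Lewis [20]). *Let $\mathcal V\subseteq\mathbb C^n$ be a subspace of codimension $m$. There are a probability vector $\boldsymbol\mu$ and a linear map $\Pi$ such that, for all $\mathbf v$,*
$$\mathbf v-\Pi\mathbf v\in\mathcal V,\qquad\|\Pi\mathbf v\|_\infty^2\le m\sum_i\mu_i|v_i|^2.$$

*Proof:* See Appendix A. ∎

The construction gives the following guarantee.

**Lemma 3.** *Let $\mathcal S\subseteq\mathbb C^n$ be a subspace contained in $\ker\mathbf H_l$ whenever $Q_l=0$. Let $C$ be the maximum of $C_s(\mathbf X)$ over $\mathbf X\in\mathcal X$ with range in $\mathcal S$, and put $\mathcal N=\mathcal S\cap\ker\mathbf H_e\cap\bigcap_l\ker\mathbf H_l$. Suppose that either*

*(i) $\mathcal N$ has codimension at most $K$; or*

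*(ii) only the PAPC is present, all $P_i$ are equal, and $\min_{\mathbf u\in\mathcal N}\|\mathbf v-\mathbf u\|_\infty^2\le K\|\mathbf v\|^2/n$ for every $\mathbf v$.*

*Then there is an input $\mathbf w$ with values in $\mathcal S$ such that $|w_i|^2\le\rho(K,\varepsilon)P_i$, $E\{\mathbf w\mathbf w^\dagger\}\in(1+\varepsilon^2)\mathcal X$, and*
$$R(\mathbf w)\ge C-3\varepsilon^2(\min\{C,r\}+1).\tag{9}$$

*Proof:* See Appendix B. ∎

The bound does not deteriorate with $N_t$ or the SNR because the Lagrange multipliers of the PAPC bound the rate cost of the drift.

### B. The General Case

The additive loss in (9) matters when the capacity is small. This happens at low SNR, and also at high SNR if Bob's advantage is slight. We remove it by restricting the input to a subspace on which the channel is degraded and then artificially magnifying Bob's advantage.

**Theorem 4.** *Let $0<\varepsilon\le1/4$ and $\rho_\varepsilon=\rho(2N,\varepsilon)$. For every channel, every constraint set (2) and every $\rho>0$,*
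$$C_\rho\ge(1-5\varepsilon)\min\{1,\rho/\rho_\varepsilon\}\,C_s,\tag{10}$$
$$C_\rho\ge C_s-r\big([\ln(\rho_\varepsilon/\rho)]_++7\varepsilon^2\big).\tag{11}$$

*Proof:* See Appendix C. ∎

For $\rho=1$, the average PAPC is implied by the peak constraint. Thus (11) shows that the value computed in [1] determines the amplitude-constrained secrecy capacity to within $\ln\ln(N+2)+O(1)$ nats per stream.

## IV. Bounds for Rayleigh Eavesdroppers

In this section only the PAPC is present, with $P_i=P$. Eve has $N_e=n-d$ antennas, where $1\le d<n$. Her channel is $\mathbf H_e=\gamma\mathbf H_0$, where $\gamma>0$ and $\mathbf H_0$ has i.i.d. $\mathcal{CN}(0,1)$ entries. Probabilities refer to the draw of $\mathbf H_0$, which is then fixed and known. Put
$$\ell=\ln(n/d).$$

### A. Achievability

**Theorem 5.** *Let $K=c_1(n/d)\ln(en/d)$ for a suitable $c_1\ge1$. With probability at least $1-2e^{-cd}$, simultaneously for all $\mathbf H_b,\gamma,P,\rho$ and $0<\varepsilon\le1/4$,*
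$$C_\rho\ge(1-4\varepsilon^2)\min\{1,\rho/\rho(K,\varepsilon)\}\,C_s-3\varepsilon^2.\tag{12}$$

*Proof:* See Appendix D. ∎

### B. Converse

**Theorem 6.** *Suppose that $\ell$ exceeds a sufficiently large absolute constant and that $d\ge\ln^5n$. With probability at least $1-1/n$, there is a $d\times n$ matrix $\mathbf H$, depending on $\mathbf H_0$, with the following property. For every $a>0$ and $\rho\ge1$, the channel with $\mathbf H_b=\sqrt a\,\mathbf H$ and $P=1$ has $r=d$ and satisfies*
$$C_s\ge d\ln(1+a),\qquad \limsup_{\gamma\to\infty}C_\rho\le d\ln\Big(1+\frac{a\rho}{\ell-c_2\ln\ell}\Big)+\ell^2.\tag{13}$$

*Proof:* See Appendix E. ∎

The first rate in (13) is achieved by the zero-forcing method of [1, Sec. III-C]. The second bound shows that a peak-limited transmitter loses a factor of about $\ell/\rho$ in effective power.

The converse must allow Alice to add a peak-cancelling signal that Eve can see. Given Eve's observation, the input then lies near a slice of the peak-constraint set that need not pass through the origin. Bounding only the diameter of that slice would lose a factor of two. We instead cover it by a small number of balls of nearly optimal radius.

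## V. The Headroom Laws

### A. Impact of the Unintended Antennas

Let $\alpha_N(\rho)$ be the infimum of $C_\rho/C_s$, and $\beta_N(\rho)$ the supremum of $(C_s-C_\rho)/r$. Both are taken over all channels and constraint sets with at most $N$ unintended antennas.

**Corollary 7.** *Put $\vartheta=\ln\ln N/\ln N$. As $N\to\infty$, uniformly in $\rho\ge1$,*
$$\boxed{\alpha_N(\rho)=(1+O(\vartheta))\min\Big\{1,\frac{\rho}{\ln N}\Big\},\qquad \beta_N(\rho)=\Big[\ln\frac{\ln N}{\rho}\Big]_++O(\vartheta).}$$
*The same formulas hold if the SPC and IPC are excluded.*

*Proof:* Theorem 4 with $\varepsilon=1/\ln N$ has $\rho_\varepsilon=(1+O(\vartheta))\ln N$. This gives the lower bound on $\alpha_N$ and the upper bound on $\beta_N$.

For the reverse bounds, apply Theorem 6 with $n=N$ and $d=\lceil\ln^5N\rceil$. Then $\ell'=\ell-c_2\ln\ell=(1-O(\vartheta))\ln N$. Taking $a=1/\ln N$ gives
$$\alpha_N(\rho)\le\frac{da\rho/\ell'+\ell^2}{d\ln(1+a)}\le(1+O(\vartheta))\frac{\rho}{\ln N}.$$
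Letting $a\to\infty$ instead gives $\beta_N(\rho)\ge\ln(\ell'/\rho)-\ell^2/d$. Finally, $\alpha_N\le1$ and $\beta_N\ge0$. ∎

### B. Impact of Spare Transmit Antennas

**Corollary 8.** *In the setting of Section IV, let $n/d\to\infty$ with $d\ge\ln^5n$, and let $\rho=\theta\ln(n/d)$ for a fixed $\theta>0$. The infimum of $C_\rho/C_s$ over all $\mathbf H_b,\gamma,P$ with $C_s\ge1$ converges in probability to $\min\{1,\theta\}$.*

*Proof:* For the lower bound, use Theorem 5 with $\varepsilon=1/\ell$, for which $\rho(K,\varepsilon)=\ell+O(\ln\ell)$. For the upper bound, use $C_\rho\le C_s$ and Theorem 6 with $a=1/\ell$. In that case $C_s\ge d\ln(1+1/\ell)\ge1$ and $\ell^2/(da)\to0$. ∎

When $N_e\le N_t/2$, the constant $K$ in Theorem 5 is bounded. With high probability, a fixed headroom then preserves a prescribed fraction of every secrecy capacity above one nat, however large the arrays are.

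## VI. Conclusion

We have determined, to first order, the amplifier headroom needed to approach the secrecy capacity under joint SPC, PAPC and IPC. In the worst case it equals the natural logarithm of the number of unintended antennas. For a Rayleigh eavesdropper, in the range of Corollary 8, it equals $\ln(N_t/(N_t-N_e))$. These laws describe the least favorable channels, and particular channels may need less. The constants in (6) have not been optimized, so finding the best headroom for small arrays remains open.

## Appendix

### A. Proof of Lemma 2

If $m=0$, take $\Pi=0$. Otherwise write $\mathcal V=\ker\mathbf E$, where $\mathbf E$ is an $m\times n$ matrix of rank $m$ with columns $\mathbf e_i$. Maximize $|\mathbf S|$ over the compact set
$$\Big\{\mathbf S\succeq\mathbf 0:\sum_i(\mathbf e_i^\dagger\mathbf S\mathbf e_i)^{1/2}\le1\Big\}.$$
A maximizer is positive definite and makes the constraint tight. Thus $\mu_i=(\mathbf e_i^\dagger\mathbf S\mathbf e_i)^{1/2}$ defines a probability vector.

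Let $\mathbf u_i=\mathbf S^{1/2}\mathbf e_i/\mu_i$, with $\mathbf u_i=\mathbf 0$ if $\mathbf e_i=\mathbf 0$. The Lagrange condition says that $\sum_i\mu_i\mathbf u_i\mathbf u_i^\dagger$ is a multiple of $\mathbf I$. By taking traces, it equals $\mathbf I/m$. Define
$$(\Pi\mathbf v)_i=m\,\mathbf u_i^\dagger\sum_j\mu_jv_j\mathbf u_j.$$
Then $\mathbf S^{1/2}\mathbf E\,\Pi\mathbf v=\sum_j\mu_jv_j\mathbf u_j=\mathbf S^{1/2}\mathbf E\mathbf v$, so $\mathbf v-\Pi\mathbf v\in\mathcal V$. By Cauchy–Schwarz, $\|\sum_j\mu_jv_j\mathbf u_j\|^2\le m^{-1}\sum_j\mu_j|v_j|^2$, which gives the norm bound. ∎

### B. Proof of Lemma 3

*Step 1: Optimality conditions.* Let $\mathbf X=\mathbf V\mathbf V^\dagger$ attain $C$. If $\mathbf X=\mathbf 0$, take $\mathbf w=\mathbf 0$. Otherwise, for $k\in\{b,e\}$ put
$$\boldsymbol\Sigma_k=\mathbf I+\mathbf H_k\mathbf X\mathbf H_k^\dagger,\qquad \mathbf G_k=\mathbf H_k^\dagger\boldsymbol\Sigma_k^{-1}\mathbf H_k,\qquad \mathbf M_k=\mathbf I+\mathbf V^\dagger\mathbf H_k^\dagger\mathbf H_k\mathbf V.$$
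The gradient of $C_s(\cdot)$ at $\mathbf X$ is $\mathbf G=\mathbf G_b-\mathbf G_e$. Since the feasible set is convex, $\mathbf X$ maximizes $\operatorname{tr}(\mathbf G\,\cdot)$ over it.

On $\mathcal S$, the constraints with $Q_l=0$ are vacuous and the others are strictly feasible. Semidefinite duality therefore gives a diagonal $\mathbf W\succeq\mathbf 0$, collecting the SPC and PAPC multipliers, and a nonnegative combination $\boldsymbol\Lambda$ of the $\mathbf H_l^\dagger\mathbf H_l$. Complementary slackness holds, and
$$\mathbf u^\dagger(\mathbf W+\boldsymbol\Lambda-\mathbf G)\mathbf u\ge0,\qquad \mathbf u^\dagger(\mathbf W+\boldsymbol\Lambda-\mathbf G)\mathbf V=\mathbf 0\qquad(\mathbf u\in\mathcal S).$$
In particular,
$$\mathbf M_e^{-1}-\mathbf M_b^{-1}=\mathbf V^\dagger\mathbf G\mathbf V\succeq\mathbf V^\dagger\mathbf W\mathbf V\succeq\mathbf 0,\quad\text{and hence}\quad\mathbf V^\dagger\boldsymbol\Delta\mathbf V\succeq\mathbf 0.\tag{14}$$
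Since $\mathbf G_e$ and $\boldsymbol\Lambda$ annihilate $\mathcal N$, we also have
$$0\le\mathbf u^\dagger\mathbf G_b\mathbf u=\mathbf u^\dagger\mathbf G\mathbf u\le\mathbf u^\dagger\mathbf W\mathbf u,\qquad\mathbf u^\dagger\mathbf G\mathbf V=\mathbf u^\dagger\mathbf W\mathbf V\qquad(\mathbf u\in\mathcal N).\tag{15}$$

Let $\omega=\operatorname{tr}(\mathbf G\mathbf X)$ and $\mathbf Y=\mathbf M_e^{1/2}\mathbf M_b^{-1}\mathbf M_e^{1/2}\preceq\mathbf I$. Then
$$\omega=\operatorname{tr}\big(\mathbf M_e^{-1}(\mathbf I-\mathbf Y)\big)\le\operatorname{tr}(\mathbf I-\mathbf Y)\le-\ln|\mathbf Y|=C.$$
Moreover, $\mathbf M_e^{-1}-\mathbf M_b^{-1}\preceq\mathbf I$ has the same rank as the positive semidefinite matrix $\mathbf V^\dagger\boldsymbol\Delta\mathbf V$, and that rank is at most $r$. Thus $\omega\le\min\{C,r\}$.

Put $q_i=X_{ii}$ in case (i) and $q_i=P_i$ in case (ii). In both cases $X_{ii}\le q_i\le P_i$ and
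$$\sum_iW_{ii}q_i=\operatorname{tr}(\mathbf W\mathbf X)\le\omega.\tag{16}$$
In case (ii), the equality is complementary slackness.

*Step 2: The correction.* Let $\mathbf D=\operatorname{diag}(\sqrt{q_i})$. There are a Borel map $\Pi$ and a probability vector $\boldsymbol\mu$ such that
$$\mathbf D(\mathbf v-\Pi\mathbf v)\in\mathcal N,\qquad\|\Pi\mathbf v\|_\infty^2\le K\sum_i\mu_i|v_i|^2.\tag{17}$$
In case (i), apply Lemma 2 to $\{\mathbf v:\mathbf D\mathbf v\in\mathcal N\}$. In case (ii), take $\boldsymbol\mu$ uniform, and let $\Pi\mathbf v$ be the shortest Euclidean vector among the minimizers of $\|\cdot\|_\infty$ on $\mathbf v+\mathcal N$.

*Step 3: The input.* Set $\kappa=\varepsilon^6/(2K)$ and $T^2=\ln(2/\kappa)$. Write the $i$th row of $\mathbf V$ as $\sqrt{q_i}\,\mathbf v_i^\dagger$ with $\|\mathbf v_i\|\le1$. Then $\Pr(|\mathbf v_i^\dagger\mathbf B_1|>T)\le\kappa/2$.

Apply (7) with $\varphi(\mathbf s)=n\,1\{|\mathbf v_i^\dagger\mathbf s|>T\}$. Its left side is at most $-\ln(1-\kappa/2)<\kappa$. Multiplying a nearly optimal drift by $\mathbf v_i^\dagger$ gives a scalar drift $a_i$ with
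$$\Pr\Big(\Big|\mathbf v_i^\dagger\mathbf B_1+\int a_i\Big|>T\Big)\le\frac\kappa n,\qquad E\int|a_i|^2\le\kappa.\tag{18}$$
All antennas use the same Brownian motion. Define
$$\mathbf b_t=\mathbf D(\mathbf a_t-\Pi\mathbf a_t)\in\mathcal N,\qquad\mathbf g=\mathbf V\mathbf B_1,\qquad\mathbf f=\int\mathbf b,\qquad\mathbf x=\mathbf g+\mathbf f\in\mathcal S.$$
By (17) and (18),
$$E\Big\|\int\Pi\mathbf a\Big\|_\infty^2\le K\kappa=\frac{\varepsilon^6}2,\qquad E|f_i|^2\le E\int|b_i|^2\le4K\kappa q_i=2\varepsilon^6q_i.\tag{19}$$

Let $\mathcal G$ be the event that $|\mathbf v_i^\dagger\mathbf B_1+\int a_i|\le T$ for all $i$ and $\|\int\Pi\mathbf a\|_\infty\le\varepsilon$. Its probability $p$ satisfies
$$1-p\le\kappa+\varepsilon^4/2\le\varepsilon^4.$$
Let $\mathbf w$ have the law of $\mathbf x$ conditioned on $\mathcal G$. Then $|w_i|^2\le(T+\varepsilon)^2q_i\le\rho(K,\varepsilon)P_i$, and
$$E|w_i|^2\le\frac{(1+\sqrt2\varepsilon^3)^2}{1-\varepsilon^4}\,q_i\le(1+\varepsilon^2)q_i.$$
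Also, $\mathbf H_l\mathbf x=\mathbf H_l\mathbf g$ gives $E\|\mathbf H_l\mathbf w\|^2\le Q_l/p$. Hence $E\{\mathbf w\mathbf w^\dagger\}\in(1+\varepsilon^2)\mathcal X$.

*Step 4: Bob's output is nearly Gaussian.* Let $\nu_k=\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma_k)$. Realize $\mathbf z_b$ as the endpoint of a Brownian motion independent of $\mathbf B$. Put $\mathbf A=[\mathbf H_b\mathbf V,\ \mathbf I]$, so that $\mathbf A\mathbf A^\dagger=\boldsymbol\Sigma_b$.

The drift $\mathbf u=\mathbf A^\dagger\boldsymbol\Sigma_b^{-1}\mathbf H_b\mathbf b$ of the joint Brownian motion satisfies $\mathbf A\mathbf u=\mathbf H_b\mathbf b$. By (15), it also satisfies $\|\mathbf u\|^2=\mathbf b^\dagger\mathbf G_b\mathbf b\le\mathbf b^\dagger\mathbf W\mathbf b$. Therefore (8), data processing, (16) and (19) give
$$\mathrm{KL}(\mathbf H_b\mathbf x+\mathbf z_b\|\nu_b)\le2\varepsilon^6\omega.$$
Conditioning on the indicator of $\mathcal G$ increases the average divergence by its mutual information with the output. This is at most $H(1_{\mathcal G})\le2\sqrt{1-p}\le2\varepsilon^2$. Thus
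$$p\,\mathrm{KL}(\mathbf H_b\mathbf w+\mathbf z_b\|\nu_b)\le2\varepsilon^6\omega+2\varepsilon^2.\tag{20}$$

*Step 5: The rate.* Expressing each output entropy relative to $\nu_k$ gives the identity
$$R(\mathbf w)=C-\omega+E\{\mathbf w^\dagger\mathbf G\mathbf w\}-\mathrm{KL}(\mathbf H_b\mathbf w+\mathbf z_b\|\nu_b)+\mathrm{KL}(\mathbf H_e\mathbf w+\mathbf z_e\|\nu_e).\tag{21}$$
By (15), $\mathbf x^\dagger\mathbf G\mathbf x\ge\mathbf g^\dagger\mathbf G\mathbf g-2|\mathbf f^\dagger\mathbf W\mathbf g|$. Cauchy–Schwarz, (16) and (19) give $E|\mathbf f^\dagger\mathbf W\mathbf g|\le\sqrt2\varepsilon^3\omega$.

By (14), $\mathbf g^\dagger\mathbf G\mathbf g$ is a nonnegative Gaussian quadratic form. Its mean is $\omega$ and its second moment is at most $2\omega^2$. The complement of $\mathcal G$ therefore contributes at most $\sqrt2\varepsilon^2\omega$ to its mean. Consequently,
$$p\,E\{\mathbf w^\dagger\mathbf G\mathbf w\}\ge\omega(1-\sqrt2\varepsilon^2-2\sqrt2\varepsilon^3).$$
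Insert this and (20) into (21), and discard the last divergence. Since $\varepsilon\le1/4$ and $2/3\le p\le1$,
$$R(\mathbf w)\ge C-\omega+\frac{\omega(1-3\varepsilon^2)-2\varepsilon^2}{p}\ge C-3\varepsilon^2(\omega+1).$$
This proves (9). ∎

### C. Proof of Theorem 4

*Step 1: A degraded subspace.* Every matrix in $\mathcal X$ has range in $\mathcal S_0=\bigcap_{l:Q_l=0}\ker\mathbf H_l$. Let $\mathbf X^*=\mathbf V\mathbf V^\dagger$ attain $C_s$. By (14), $\|\mathbf H_e\mathbf V\mathbf s\|\le\|\mathbf H_b\mathbf V\mathbf s\|$ for all $\mathbf s$. Hence $\mathbf H_e\mathbf V=\boldsymbol\Gamma\mathbf H_b\mathbf V$ for some contraction $\boldsymbol\Gamma$; a relation of this form also appears in [3]. Put
$$\mathcal S=\mathcal S_0\cap\ker(\mathbf H_e-\boldsymbol\Gamma\mathbf H_b).$$
This subspace contains the range of $\mathbf X^*$, and $\boldsymbol\Delta$ is positive semidefinite on it. The corresponding $\mathcal N$ has codimension at most $N+N_e\le2N$.

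Let $\mathbf P$ be the orthogonal projector onto $\mathcal S$, and let $\mathbf F=(\mathbf P\boldsymbol\Delta\mathbf P)^{1/2}$. Its rank is at most $r$. For an integer $j\ge1$, replace Bob's matrix by $\mathbf H_e$ stacked on $\sqrt j\,\mathbf F$. The rate of an input $\mathbf w\in\mathcal S$ becomes
$$R_j(\mathbf w)=I(\mathbf w;\sqrt j\,\mathbf F\mathbf w+\mathbf z\mid\mathbf y_e),$$
where $\mathbf z$ is independent standard Gaussian noise.

We have $R_1=R$, since the two Bob matrices have the same Gram form on $\mathcal S$. Also, $\sqrt j\,\mathbf F\mathbf w+\mathbf z$ is equivalent to $j$ conditionally independent noisy observations of $\mathbf F\mathbf w$. Subadditivity of mutual information gives
$$R_j(\mathbf w)\le jR(\mathbf w).\tag{22}$$

*Step 2: Gaussian rates.* For $0<t\le1$, let $\mathbf g_t\sim\mathcal{CN}(\mathbf 0,t\mathbf X^*)$. Its conditional covariance given $\mathbf y_e$ is
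$$\mathbf Z_t=t\mathbf V(\mathbf I+t\mathbf V^\dagger\mathbf H_e^\dagger\mathbf H_e\mathbf V)^{-1}\mathbf V^\dagger\succeq t\mathbf Z_1.$$
Thus $R_j(\mathbf g_t)=\ln|\mathbf I+j\mathbf F\mathbf Z_t\mathbf F|$. For $j=1$, this is the determinant underlying [1, Lemma 1].

Let $\lambda_i$ be the nonzero eigenvalues of $\mathbf F\mathbf Z_1\mathbf F$, of which there are at most $r$. Then $C_s=\sum_i\ln(1+\lambda_i)$ and $R_j(\mathbf g_t)\ge\sum_i\ln(1+jt\lambda_i)$. It follows that
$$R_1(\mathbf g_t)\ge\max\{tC_s,\ C_s-r\ln(1/t)\},\qquad R_j(\mathbf g_t)\ge\ln(1+jtC_s).\tag{23}$$

*Step 3: The additive bound.* Take $t=\min\{(1+\varepsilon^2)^{-1},\rho/\rho_\varepsilon\}$. Apply Lemma 3(i) to the original channel, with the subspace $\mathcal S$ and the constraint set $t\mathcal X$. The resulting input is admissible in (4). By (23), its rate is at least
$$C_s-r\ln(1/t)-3\varepsilon^2(r+1).$$
Since $r\ge1$ and $\ln(1/t)\le[\ln(\rho_\varepsilon/\rho)]_++\varepsilon^2$, this proves (11).

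*Step 4: The multiplicative bound.* We may assume $\varepsilon<1/5$. Take
$$t=\min\{1,\rho/\rho_\varepsilon\},\qquad\xi=tC_s,\qquad j=\lceil\varepsilon/\xi\rceil.$$
Then $j\xi\ge\varepsilon$. If $j=1$, (23) gives $R_j(\mathbf g_t)\ge\xi$. If $j>1$, then $j\xi\le2\varepsilon$, and (23) gives $R_j(\mathbf g_t)\ge\ln(1+j\xi)\ge(1-\varepsilon)j\xi$.

Apply Lemma 3(i) to the $j$th modified channel, again with $\mathcal S$ and $t\mathcal X$. It yields an input with
$$R_j(\mathbf w)\ge(1-3\varepsilon^2)(1-\varepsilon)j\xi-3\varepsilon^2\ge(1-4\varepsilon-3\varepsilon^2)j\xi.$$
By (22) and (5),
$$C_\rho\ge\frac{1-4\varepsilon-3\varepsilon^2}{1+\varepsilon^2}\,\xi\ge(1-5\varepsilon)\xi,$$
which is (10). ∎

### D. Proof of Theorem 5

The subspace $\mathcal N=\ker\mathbf H_0$ is uniformly distributed and has dimension $d$. We may realize it as the range of an $n\times d$ matrix $\mathbf V$ with i.i.d. $\mathcal{CN}(0,1)$ entries.

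We use the Kashin–Garnaev–Gluskin estimate [21], [22, Chs. 9–10]. It states that, with probability at least $1-2e^{-cd}$, every vector in the kernel of a real Gaussian $d\times m$ matrix with $d<m$ satisfies
$$\|\mathbf e\|^2\le c_3\frac{\ln(em/d)}d\|\mathbf e\|_1^2.$$
For $\mathbf e\in\mathcal N^\perp$, the equation $\operatorname{Re}(\mathbf V^\dagger\mathbf e)=\mathbf 0$ places $(\operatorname{Re}\mathbf e,\operatorname{Im}\mathbf e)$ in such a kernel, with $m=2n$. Hence $\|\mathbf e\|^2\le(K/n)\|\mathbf e\|_1^2$ for a suitable $c_1$. By duality,
$$\min_{\mathbf u\in\mathcal N}\|\mathbf v-\mathbf u\|_\infty=\max\{|\mathbf e^\dagger\mathbf v|:\mathbf e\in\mathcal N^\perp,\ \|\mathbf e\|_1\le1\}\le\sqrt{K/n}\,\|\mathbf v\|.$$
Apply Lemma 3(ii) with $\mathcal S=\mathbb C^n$ and power $tP$, where $t=\min\{1,\rho/\rho(K,\varepsilon)\}$. Here $C\ge tC_s$ by (23), so (9) and (5) give (12). ∎

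### E. Proof of Theorem 6

We begin with a variant of Jung's theorem that allows a short list of centers. Its centroid argument is in the spirit of core-set constructions [24].

**Lemma 9.** *Suppose that a subset $\mathcal A$ of a Euclidean space contains no $M$ points with pairwise distances greater than $\delta$. Let $k\ge2$ be an integer and $h_k=\sum_{i=1}^k1/i$. Then $\mathcal A$ is covered by at most $M^k$ balls of radius $\sigma$, where*
$$\sigma^2=\frac{\delta^2}2\cdot\frac{k-1}{k-h_k}.$$

*Proof:* Call $\mathbf c_1,\dots,\mathbf c_j$ a *chain* if its pairwise distances are at most $\delta$ and $\|\mathbf c_{i+1}-\mathbf m_i\|>\sigma$ for $i<j$. Here $\mathbf m_i$ is the centroid of the first $i$ points. A chain of length $k$ would give
$$\sigma^2(k-h_k)<\sum_{i<k}\frac i{i+1}\|\mathbf c_{i+1}-\mathbf m_i\|^2=\frac1k\sum_{i<i'}\|\mathbf c_i-\mathbf c_{i'}\|^2\le\frac{(k-1)\delta^2}2,$$
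which is impossible.

Now build a tree whose nodes carry a chain and a cell. The root has the empty chain and the cell $\mathcal A$. At any other node, remove from the cell the closed ball of radius $\sigma$ about the centroid of its chain. At every node, choose a maximal subset of the remaining cell with pairwise distances greater than $\delta$. Each chosen point extends the chain and defines a child, whose cell consists of the remaining points within $\delta$ of it.

The children's cells cover the remaining cell. Each node has fewer than $M$ children, and the depth is less than $k$. The removed balls therefore cover $\mathcal A$ and number at most $M^k$. ∎

Realize $\ker\mathbf H_0$ as the range of $\mathbf V$, as in Appendix D, and denote the rows of $\mathbf V$ by $\mathbf v_i^\dagger$. Put $\eta=1/\ell$ and $M=\lfloor n/(d\ell^4)\rfloor$. The Gaussian estimates used below can be found in [23].

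*Step 1: Norm bounds.* Outside an event of probability at most $ne^{-d\eta^2/4}+2e^{-cn}$, the chi-square and extreme singular value bounds give
$$\|\mathbf v_i\|^2\le(1+\eta)d\quad\forall i,\qquad\tfrac12\sqrt n\|\mathbf s\|\le\|\mathbf V\mathbf s\|\le2\sqrt n\|\mathbf s\|\quad\forall\mathbf s.\tag{24}$$

*Step 2: A uniform width bound.* For an $M$-tuple $S=(\mathbf s_j)$ in $\mathbb C^d$, define
$$\Phi(S)=\frac1n\sum_i\max_{j,j'}\operatorname{Re}\,\mathbf v_i^\dagger(\mathbf s_j-\mathbf s_{j'}).$$
The expected maximum of $M$ independent standard real Gaussians is $\sqrt{2\ln M-O(\ln\ln M)}$. Hence, if the points of $S$ are at least $\delta'$ apart, the Sudakov–Fernique comparison with i.i.d. variables of variance $\delta'^2/4$ gives
$$E\Phi(S)\ge\delta'\sqrt{2(\ell-c_4\ln\ell)}.\tag{25}$$

If $S$ lies in the ball of radius $4$ about the origin, then $\Phi(S)$ is an $(8/\sqrt n)$-Lipschitz function of $\mathbf V$ in the Frobenius norm. Gaussian concentration gives
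$$\Pr(\Phi(S)<E\Phi(S)-\eta)\le e^{-n/(64\ell^2)}.$$
Fix a net of that ball with mesh $\eta/\sqrt M$ and at most $(9\ell\sqrt M)^{2d}\le e^{2d\ell}$ points. There are at most $e^{2d\ell M}\le e^{2n/\ell^3}$ tuples of net points. Outside an event of probability $e^{-n/(128\ell^2)}$, all of them satisfy $\Phi\ge E\Phi-\eta$.

For large $\ell$, the exceptional probabilities in Steps 1 and 2 total at most $1/n$. Fix $\mathbf V$ outside these events.

*Step 3: Covering the slices.* Let $\mathcal A\subset\mathbb C^d$ be any set such that
$$\|\mathbf V(\mathbf s-\mathbf s')\|_\infty\le2\qquad(\mathbf s,\mathbf s'\in\mathcal A).\tag{26}$$
Its diameter is at most $4$ by (24). Define $\delta$ by $\delta^2/2=1/(\ell-(c_4+1)\ln\ell)$. Suppose that $\mathcal A$ contains an $M$-tuple $S$ with pairwise distances greater than $\delta$.

Translate $S$ so that one of its points is the origin, and round it to a tuple $S'$ of net points. The pairwise distances in $S'$ are at least $\delta-2\eta/\sqrt M\ge(1-\eta)\delta$. By (24),
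$$|\Phi(S)-\Phi(S')|\le2\Big(\frac1n\sum_j\|\mathbf V(\mathbf s_j-\mathbf s'_j)\|^2\Big)^{1/2}\le4\eta.$$
Combining this with (25) and (26) gives
$$2\ge\Phi(S)\ge(1-\eta)\delta\sqrt{2(\ell-c_4\ln\ell)}-5\eta.$$
The right side is $2+(1+o(1))\ln\ell/\ell$, a contradiction for large $\ell$.

Lemma 9 with $k=\lceil\ell\rceil$ now shows that every set satisfying (26) is covered by at most $e^{\ell^2}$ balls of radius $\sigma$, where
$$(1+\eta)^3\sigma^2\le\frac1{\ell-c_2\ln\ell}.\tag{27}$$

*Step 4: The channel.* Take $\mathbf H=\sqrt{(1+\eta)d}\,\mathbf V^+$. By (24), the covariance $\mathbf X=\mathbf V\mathbf V^\dagger/((1+\eta)d)$ satisfies the PAPC. It is invisible to Eve, and $\mathbf H_b\mathbf X\mathbf H_b^\dagger=a\mathbf I$. Hence $C_s\ge d\ln(1+a)$. Also $r=d$, because $\boldsymbol\Delta$ is positive definite on the range of $\mathbf V$ and $\mathbf H_b$ has rank $d$.

For every admissible distribution in (4),
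$$I(U;\mathbf y_b|J)-I(U;\mathbf y_e|J)\le I(U;\mathbf y_b|\mathbf y_e,J)\le I(\mathbf x;\mathbf y_b|\mathbf y_e).$$
Write $\mathbf x=\mathbf V\mathbf s+\mathbf x_\perp$, with $\mathbf x_\perp$ orthogonal to the range of $\mathbf V$. Then
$$\mathbf y_b=\sqrt{a(1+\eta)d}\,\mathbf s+\mathbf z_b,\qquad\mathbf H_e^+\mathbf y_e=\mathbf x_\perp+\gamma^{-1}\mathbf H_0^+\mathbf z_e.$$
Let $\mathcal E$ be the event $\|\gamma^{-1}\mathbf H_0^+\mathbf z_e\|_\infty\le\eta$. Its probability does not depend on the input and tends to one as $\gamma\to\infty$. We have
$$I(\mathbf x;\mathbf y_b|\mathbf y_e)\le H(1_{\mathcal E})+I(\mathbf x;\mathbf y_b|\mathbf y_e,1_{\mathcal E}).\tag{28}$$

Given $\mathbf y_e$ and $\mathcal E$, and since $\rho\ge1$, the vector $\mathbf s$ satisfies
$$\|\mathbf V\mathbf s+\mathbf H_e^+\mathbf y_e\|_\infty\le(1+\eta)\sqrt\rho.$$
After division by $(1+\eta)\sqrt\rho$, the set of such vectors obeys (26). Thus $\mathbf s$ lies in one of at most $e^{\ell^2}$ balls of radius $(1+\eta)\sqrt\rho\,\sigma$.

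The index of that ball has entropy at most $\ell^2$. Within each ball, the capacity bound for $d$ parallel Gaussian channels applies. The conditional mutual information is therefore at most
$$\ell^2+d\ln\big(1+a\rho(1+\eta)^3\sigma^2\big).$$
On the complement of $\mathcal E$, it is bounded independently of $\gamma$ and of the input law, because $\mathbf x$ is bounded. Letting $\gamma\to\infty$ in (28) and using (27) proves (13). ∎
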